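# THE POSSIBLE LIMITS OF STOCHASTIC GRADIENT ALGORITHMS WITH POWER-LAW GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient algorithms are studied for real analytic criteria. The noise is bounded and its conditional covariance is bounded from below, but it need not be isotropic, Gaussian or independent of the state.

We prove that, with a small constant gain, the algorithm leaves a neighbourhood of any critical point that is not a strict local minimum, however degenerate, in an expected time polynomial in the inverse gain. For gains $t^{-\alpha}$ with $\alpha>0$ small enough, it follows that almost every realization staying in a given compact set clusters on an entire connected, asymptotically stable set of local minima. An example shows that the bound on $\alpha$ must depend on the noise. Under corresponding assumptions, the result on cluster sets extends to the Kiefer–Wolfowitz procedure and to observations generated by a stable linear system.

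## TABLE OF CONTENTS

1. Introduction
2. The Algorithm
3. Main Theorems
4. Some Extensions
5. Summary and Concluding Remarks

Appendices A–F; References

## 1. INTRODUCTION

The basic recursive scheme for minimizing a function $P$ from noisy data is

$$x(t)=x(t-1)+\gamma(t)\big[-\nabla P(x(t-1))+\xi(t)\big], \tag{1.1}$$

and its associated ordinary differential equation (ODE) is

$$\frac{d}{d\tau}x^D=-\nabla P(x^D). \tag{1.2}$$

Ljung (1975) put forward the rule that only stable stationary points of the ODE can be limits. His Theorem 7A states accordingly that a limit of the Kiefer–Wolfowitz procedure is a local minimum. The argument is a linearization, so it reaches only those saddles at which the Hessian has a negative eigenvalue. The same restriction appears in Pemantle (1990), Brandière and Duflo (1996), Ge et al. (2015) and Mertikopoulos et al. (2020).

At degenerate saddles the rule can fail. Karatapanis (2018) found, in one dimension, a critical gain exponent separating capture from escape. For nonsmooth criteria, see Li (2026). However, Ljung's report admits a wide class of gains, essentially those with $\sum\gamma(t)^q<\infty$ for some $q$. This suggests a question. *Does the rule become exact for the slower gains of this class, for every analytic criterion and the algorithm's own noise?*

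We show that it does, when the noise is bounded and nondegenerate. As far as I know, no polynomial escape bound was available in this generality. Large deviation theory (Azizian et al. 2024) treats general noise, but on the exponential scale. Gelfand and Mitter (1991) and Zhang, Liang and Charikar (2017) add isotropic Gaussian noise and exploit the Gibbs measure. Anandkumar and Ge (2016) use third derivatives, and the preprint arXiv:2612.31290 injects specially designed noise.

The obstacle is that the way out of a degenerate saddle may be a very narrow valley. Fast fluctuations across a valley produce a drift along it, as Li, Wang and Arora (2022) show for manifolds of minima. With general noise there is no Gibbs measure to bound this drift. We bound it with test functions whose gradients are almost tangent to the level sets of $P$. They allow the algorithm to be led along any valley in $O(\log(1/\gamma))$ moves whose costs, in log-probability, add up to $O(\log(1/\gamma))$.

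The construction is inspired by the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994), which Lai and Song (2025) brought to subgradient methods; see also Chzhen and Schechtman (2026). Describing admissible derivatives by convex sets is an idea from Whitney-type problems, cf. Fefferman and Shvartsman (2018). What we need in addition is that the vector fields be gradients, with errors summable over scales.

Section 2 gives the assumptions, Section 3 the main theorems, and Section 4 two extensions. The proofs are in the appendices.

## 2. THE ALGORITHM

Difference quotients amplify the noise and introduce a bias. To allow for both, fix $0\le\nu<1/2$ and $b\ge1$, and consider

$$x(t)=x(t-1)+\gamma(t)\big[-\nabla P(x(t-1))+\gamma(t)^{-\nu}\xi(t)+\gamma(t)^{1-2\nu}\zeta(t)\big]. \tag{2.1}$$

Algorithm (1.1) is the case $\nu=0$, $\zeta=0$.

### Assumptions on the algorithm

**I.1** $P$ is real analytic, or more generally $C^2$ and subanalytic, on an open set $D\subset\mathbb R^n$. The set $D_1\subset D$ is compact.

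**I.2** $x,\xi,\zeta$ are adapted to a filtration $(\mathcal F_t)$. There are events $G_t\in\mathcal F_t$ such that on $G_{t-1}$ we have $x(t-1)\in D_1$, equation (2.1), and

$$|\xi(t)|,|\zeta(t)|\le b,\qquad E[\xi(t)\mid\mathcal F_{t-1}]=0,\qquad E[\xi(t)\xi(t)^T\mid\mathcal F_{t-1}]\ge I/b. \tag{2.2}$$

**I.3** The gains are deterministic, positive and nonincreasing, and $\sum\gamma(t)^q<\infty$ for some $q$.

Usually $G_t=\{x(t)\in D_1\}$. Let $G$ be the event that $G_t$ holds for all large $t$.

Most of the work is done at a fixed noise level $\varepsilon$, under a second set of assumptions.

**II.1** $P:\mathbb R^n\to\mathbb R$ is $C^2$ and subanalytic, and equals its maximum outside a ball $B_0=B(0,R_0)$.

**II.2** $(x_k)$ is an *$\varepsilon$-run*. This means that it is adapted and

$$x_{k+1}=x_k-\gamma_k\nabla P(x_k)+\sqrt{\varepsilon\gamma_k}\,\xi_{k+1}+\varepsilon\gamma_k\zeta_{k+1},$$

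where $\xi,\zeta$ are adapted and satisfy (2.2), and the $\gamma_k\in[\varepsilon^b,\varepsilon]$ are $\mathcal F_0$-measurable.

For a run, *time* means $\tau_k=\sum_{i<k}\gamma_i$, and probabilities are conditional on $\mathcal F_0$. A run restarted at a stopping time is again a run. We put $L=\log(1/\varepsilon)$.

## 3. MAIN THEOREMS

We first show that $P$ remains a Lyapunov function, up to an error of order $\varepsilon L$, over very long times.

**Lemma 1.** *Assume II. There are $c,C>0$ such that, for each $H\ge1$ and all sufficiently small $\varepsilon$, the following hold with probability at least $1-\varepsilon^{cH-C}$. Here $\eta_0=H\varepsilon L$ and $\tau_k\le\varepsilon^{-2}$.*

*a) $P(x_k)\le P(x_i)+C\eta_0$ whenever $i<k$.*

*b) $P(x_l)\le P(x_0)-c|\nabla P(x_0)|^2+C\eta_0$ for some $l$ with $\tau_l\le1$.*

*c) Each $\ell<\max P$ has a $\delta=\delta(P,\ell)>0$ such that, if $C\eta_0\le|P(x_k)-\ell|\le\delta$, then $P$ falls by $c|P(x_k)-\ell|$ within a further time $1/\varepsilon$.*

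The proof is in Appendix B.

### 3.1. Escape in polynomial time

**Theorem 1.** *Assume II. Let $\ell<\max P$, and let $Z$ be a connected component of $\{P\le\ell\}$. There are a neighbourhood $U$ of $Z$ and constants $\delta,N>0$ with the following property. For all small $\varepsilon$ and all $z\in Z$, every $\varepsilon$-run started in $U$ enters*

$$\{|x-z|\le\varepsilon^{3/4}\}\cup\{P\le\ell-\delta\}$$

*before time $\varepsilon^{-2}$ with probability at least $\varepsilon^N$.*

The proof is in Appendix C.

**Corollary.** *Assume I.1 and I.2, with $G_t=\{x(t)\in D_1\}$ and a constant gain $\gamma$. Let $x^*$ be an interior point of $D_1$ that is not a strict local minimum. There are a ball about $x^*$ and a number $N'$ such that, for all small $\gamma$ and every starting point, the expected number of steps needed to leave the ball is at most $\gamma^{-N'}$.*

### 3.2. Possible cluster sets

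Call $Z$ a *floor* if, for some $\ell$, it is a compact connected component of $\{P\le\ell\}$ on which $P\equiv\ell$. Then $P>\ell$ at all nearby points outside $Z$. A floor therefore consists of local minima and is asymptotically stable for (1.2).

**Theorem 2.** *Assume I. There is a $p$, depending only on $P,D_1,b,\nu$, such that if*

$$\sum_t\gamma(t)^p=\infty, \tag{3.1}$$

*then with probability one on $G$ the set of cluster points of $x(\cdot)$ is a floor. In particular, every cluster point is a local minimum, and a limit, if it exists, is a strict local minimum.*

This covers $\gamma(t)=\gamma_0t^{-\alpha}$ for $0<\alpha\le1/p$. The theorem and the corollary are proved in Appendix D.

### 3.3. The exponent depends on the noise

The polynomial

$$P(u,v)=\tfrac12u^2v^2+\tfrac14v^4-\tfrac16u^6$$

has the origin as its only critical point, and the origin is not a local minimum.

**Theorem 3.** *Let $0<\alpha\le1/2$, and let $k>5/\alpha$ be an integer. Apply (1.1) to this $P$ with $\gamma(t)=(t+t_0)^{-\alpha}$, $|x(0)|\le\gamma(1)^{1/4}$ and $\xi=(\xi_1,\sqrt{8k}\,\xi_2)$, where all the $\xi_i(t)$ are independent symmetric signs. Then the probability that $x(t)\to0$ tends to one as $t_0\to\infty$.*

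So no power-law gain works for all nondegenerate noises, even for this one criterion. The proof is in Appendix E.

## 4. SOME EXTENSIONS

### 4.1. The Kiefer–Wolfowitz procedure

Suppose that $P$ is measured with independent, zero mean errors, bounded by $b$ and of variance at least $1/b$. Replace $\nabla P$ by one-sided difference quotients with span $a(t)=\gamma(t)^\nu$, where $1/3\le\nu<1/2$.

**Theorem 4.** *Assume I.1 and I.3. There is a $p$, depending only on $P,D_1,b,\nu$, such that under (3.1) the cluster set of this procedure is a floor, with probability one on the event that $x(t)\in D_1$ for all large $t$.*

Under these hypotheses, the conclusion of Ljung's Theorem 7A thus holds at degenerate critical points too.

### 4.2. Observations from a linear system

Consider Ljung's algorithm

$$x(t)=x(t-1)+\gamma(t)Q(x(t-1),\varphi(t)),\qquad \varphi(t)=A(x(t-1))\varphi(t-1)+B(x(t-1))e(t).$$

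Let the $e(t)$ be bounded, independent, identically distributed, and independent of the initial values. For $x\in D$, let $Q$ be $C^2$, let $A,B$ be $C^1$, and let $A(x)$ have its eigenvalues inside the unit circle. Write $\bar\varphi_k(x)$ for the stationary observations when $x$ is frozen. Suppose that $EQ(x,\bar\varphi_0(x))=-\nabla P(x)$, and that

$$\Sigma(x)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(Q(x,\bar\varphi_0(x)),Q(x,\bar\varphi_k(x))\big)$$

is positive definite on $D_1$.

**Theorem 5.** *Assume I.1, I.3, and $1/\gamma(t)-1/\gamma(t-1)\le1$ for large $t$. Let $D_2$ be compact. There is a $p$, independent of the gains, such that under (3.1) the cluster set of $x(\cdot)$ is a floor, with probability one on the event that $(x(t),\varphi(t))\in D_1\times D_2$ for all large $t$.*

Both theorems are proved in Appendix F.

## 5. SUMMARY AND CONCLUDING REMARKS

For analytic criteria and bounded nondegenerate noise:

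a) No saddle holds the algorithm for more than a polynomial expected time.

b) With slow enough power-law gains, a realization that stays in a given compact set clusters on a whole stable set of local minima.

c) How slow the gains must be depends on the noise, and not only on the ODE.

The proof gives no usable value of $p$, and no claim is made about its dependence on the dimension. Boundedness of the estimates is assumed, as in Ljung's report. Unbounded or degenerate noise is not treated.

## APPENDICES

### Notational conventions

$B(x,r)$ is an open ball, $\mathbb B(r)$ is the closed ball about the origin, and $d_S$ is the distance to $S$, with $d_\emptyset=\infty$. The bound $|g''|\le C$ means that $\nabla g$ is locally $C$-Lipschitz.

*Definable* means globally subanalytic. Every definable object is understood to belong to a definable family. The positive constants $c,C$ and the integer exponents $m,m_1,\dots$ depend on the family but not on its parameters. One parameter is a *tolerance* $\beta\in(0,1/2]$, so any constant can be absorbed by a power of $\beta$.

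We use the following standard facts (van den Dries and Miller 1996).

- First-order constructions preserve definability, and choices can be made definably.
- A definable set has boundedly many connected components, each path connected and relatively open.
- Definable functions are analytic off a set of lower dimension. Those of class $C^1$ have finitely many critical values.

For a function of $t>0$ we write $\dot h=t\,dh/dt$. A set of $t$ is *thin* if its measure $\int dt/t$ is at most $C\log(1/\beta)$.

## APPENDIX A – Test Functions

**Lemma A.1.** *a) Let $h(t)$ be definable and let $m$ be given. Off a thin set, $|\dot h|\le C|h|$, with $C$ independent of $m$. If $h$ is bounded by a constant, also $|\dot h|\le\beta^m$ off a thin set.*

*b) Let $h$ be definable on an open $O\subset\mathbb R^j$. There is a closed definable $\Sigma\supset\partial O$ of dimension less than $j$ off which $h$ is analytic and $|\nabla h|\le C|h|/d_\Sigma$. In particular $h$ varies by at most a factor 2 on $B(u,c\,d_\Sigma(u))$.*

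*Proof.* We use the preparation theorem (Parusiński 1994; Lion and Rolin 1997). Apart from boundedly many points, the domain of a scalar $h(t)$ splits into boundedly many intervals on each of which

$$h=a|t-\theta|^\lambda\,\mathcal U\big(a_0,\ a_1|t-\theta|^{1/l},\ a_2|t-\theta|^{-1/l}\big).$$

Here $a,a_i,\theta$ and the endpoints are definable in the parameters, and $\theta$ is outside the interval. The rational $\lambda$, the integer $l$ and the function $\mathcal U$ come from a finite list. The argument of $\mathcal U$ stays in a compact set near which $\mathcal U$ is analytic and nonzero. Hence

$$(t-\theta)\,dh/dt=\big(\lambda+O(|a_1||t-\theta|^{1/l}+|a_2||t-\theta|^{-1/l})\big)h.$$

Applying this in each coordinate gives b), with $\Sigma$ containing the graphs of the endpoints and of the $\theta$'s.

For a), suppose that $[\delta t,t/\delta]$ lies in one interval and does not contain $|\theta|$. If $|\theta|>t/\delta$, then $\dot h=O(\delta)h$. If $|\theta|<\delta t$, comparison with the points $2\delta t$ and $t/\delta$ shows that the last two arguments of $\mathcal U$ are $O(\delta^{1/l})$. So $\dot h=(\lambda+O(\delta^{1/l}))h$. If $h$ is bounded and $\lambda\ne0$, the same comparison gives $h(t)=O(\delta^{|\lambda|})$. Take $\delta$ to be a high power of $\beta$. □

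### Sheets

A *sheet* of dimension $j$ is, after a permutation of coordinates, a definable graph $M=\{X(u)=(u,\phi(u)):u\in O\}$. Here $O\subset\mathbb R^j$ is open, $O\neq\mathbb R^j$ if $j\ge1$, and $\phi$ is analytic with $|\phi^{(k)}|\le Cd_{\partial O}^{1-k}$ for $1\le k\le4$. Put $\partial M=\overline M\setminus M$.

Up to a set of lower dimension, a definable set is a finite union of graphs of bounded slope (Kurdyka 1992). By Lemma A.1b these can be taken to be sheets. We can therefore pass from $\mathbb R^n$ to $\emptyset$ in boundedly many *peeling steps* $S=M\cup T\mapsto T$, where $M$ is a sheet and $T\supset\partial M$ is closed. At each step we may add to $T$ a closed definable subset of $\overline M$ of lower dimension.

Let $x\in M$ and $R\le d_{\partial M}(x)$. The bounds on $\phi$ show that on $B(x,cR)$ the nearest point map $\pi$ onto $M$ is well defined, and that $q=d_M^2/2$ satisfies

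$$\nabla q=y-\pi y,\qquad \pi'=I-q'',\qquad |q''|\le C,\qquad |q'''|\le C/R.$$

The matrix $\pi'(y)$ is symmetric, with range $T_{\pi y}M$.

### Rich fields

A *field* is a definable family of nonempty symmetric convex sets $\Gamma(y)\subset\mathbb R^n$. It is *rich* if every definable curve satisfies $\dot y(t)\in C\Gamma(y(t))$ off a thin set. The constants may depend on the family of curves.

By Lemma A.1a, if $F$ and $f$ are definable and $C^1$, and $f$ is bounded, the following fields are rich:

$$\{a:|a\cdot\nabla F(y)|\le|F(y)|\},\qquad \{a:|a\cdot\nabla f(y)|\le\beta\}. \tag{A.1}$$

We often argue *by selection*. To prove that an estimate with constant $C'$ holds for all $y$, for $t$ off a thin set, we choose a violating $y(t)$ definably wherever there is one, treating $C'$ as a parameter. We then show that $y(t)$ satisfies the estimate with a constant $C$ off a thin set. Since $C$ does not depend on $C'$, we may take $C'=C$.

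**Lemma A.2.** *Let $\Gamma$ be rich and let $m$ be given.*

*a) For each $x$ and all $t$ off a thin set, $y-x\in C\Gamma(y)+\mathbb B(\beta^mt)$ for all $y\in B(x,20t)$.*

*b) A sheet $M$ of dimension $j$ has a closed definable set $M'_\beta$ of dimension less than $j$, with $\partial M\subset M'_\beta\subset\overline M$, and an exponent $m_1$, such that*

$$T_xM\cap\mathbb B\big(\beta^{m_1}d_{M'_\beta}(x)\big)\subset\Gamma(y)+\mathbb B(\beta^m|y-x|)\qquad\text{for all }x\in M,\ y\in\mathbb R^n.$$

*Proof.* a) Select $y(t)$. Since $(y-x)/t$ is bounded, $|\dot y-(y-x)|\le\beta^mt$ off a thin set, and $\dot y\in C\Gamma(y)$.

b) Let $\varrho_i(u)$ be the supremum of the $s\le d_{\partial O}(u)$ such that $s\,\partial_iX(u)\in\Gamma(y)+\mathbb B(\beta^m|y-X(u)|)$ for all $y$. Take one $\Sigma$ from Lemma A.1b for all the $\varrho_i$, and put $t_1=c\,d_\Sigma(u)$.

Suppose that $2\varrho_i(u)<s\le t_1$. For $0<t<t_1$ the inclusion then fails at $u+te_i$, for some definably chosen $y(t)=X(u+te_i)+w(t)$. For some $t\ge\beta^Ct_1$,

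$$t\,\partial_iX(u+te_i)=\dot y-\dot w\in C\Gamma(y)+\mathbb B(C|w|).$$

This forces $s>\beta^mt/C$. Hence $\varrho_i(u)\ge\beta^{C'}d_\Sigma(u)$. Take $M'_\beta=\partial M\cup X(\Sigma\cap O)$ and use convexity. □

The next lemma is the main geometric step.

**Lemma A.3.** *For every rich field $\Gamma$ there are a rich field $\Gamma^*$ and constants $m,C$ with the following property. Let $\rho>0$ and $C_1\ge1$, and suppose that on an open set $U$*

$$|g_0''|\le C_1,\qquad\nabla g_0(y)\in C_1\Gamma^*(y)+\mathbb B(\beta^m\rho).$$

*Then there is a function $g$ on $\{y:y+\mathbb B(\rho)\subset U\}$ with*

$$|g-g_0|\le\rho^2,\qquad|\nabla g-\nabla g_0|\le\rho,\qquad|g''|\le CC_1,\qquad\nabla g(y)\in CC_1\Gamma(y).$$

*Proof.* Let $\mathcal K(S)$ be this statement with $C_1=1$, with $\min(\rho,d_S(y))$ for $\rho$ in the hypothesis, and with $C\rho$ for $\rho$ in the conclusion. Then $\mathcal K(\mathbb R^n)$ holds with $\Gamma^*=\Gamma$ and $g=g_0$. Also $\mathcal K(\emptyset)$ gives the lemma, after rescaling $g_0$ and $\rho$ and increasing $m$.

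So consider a peeling step $S=M\cup T$, and assume $\mathcal K(S)$ with data $\Gamma^*,m$. Put $\Gamma_0(y)=\Gamma^*(y)+\mathbb B(\beta^md_S(y))$.

*Step 1: tangential directions.* Apply Lemma A.2b to $\Gamma^*$ and add $M'_\beta$ to $T$. Put $R=d_T$ and $r=\beta^{m_2}R$. If $m_2$ is large, then for $x\in M\setminus T$ and $y\in B(x,r(x))$ we have $d_S(y)=d_M(y)$ and

$$T_{\pi y}M\cap\mathbb B(r(x))\subset\Gamma_0(y). \tag{A.2}$$

(The value $R=\infty$ occurs only when $M$ is a point. Then $\pi'=0$ and $q'''=0$, and all tangential terms below vanish.)

*Step 2: the new field.* For $x\in M\setminus T$, let $\Lambda(x)$ consist of the $a\in T_xM$ such that

(i) $|q'''(y)a|\le1$ on $B(x,r(x))$;

(ii) for every $s\ge0$ there is a $\mu\in[-1,1]$ such that $\pi'(y)a+\mu\nabla q(y)\in\Gamma_0(y)$ for all $y\in B(x,r(x))$ with $s\le d_M(y)\le4s$.

Let $\Gamma^{**}=\Lambda$ on $M\setminus T$, and $\Gamma^{**}=\Gamma^*$ elsewhere. This is a field. To see that it is rich, take a curve $x(t)$ in $M\setminus T$ and put $a=\dot x$. We work off thin sets. Any selected $y(t)\in B(x,r)$ has $|\dot y-a|\le Cr$.

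Since $q''(y(t))$ is bounded, $|q'''(y)\dot y|\le C$. Together with $|q'''|\le C/R$, this gives (i) for $a/C$.

For (ii), select a failing $s(t)$ and take $\mu=\dot s/s=O(1)$, with $\mu=0$ if $s=0$. Then select a violating $y(t)$. The vector $w=\nabla q(y)$ has $|w|\le4s$, so Lemma A.1a applied to $w/s$ gives $|\dot w-\mu w|\le\beta^ms$. Also $\dot y=\pi'(y)\dot y+\dot w$. Therefore

$$\pi'(y)a+\mu w=\dot y-\pi'(y)(\dot y-a)-(\dot w-\mu w)\in C\Gamma_0(y),$$

by the richness of $\Gamma^*$ and (A.2). This proves (ii) for $a/C$.

The same calculation with $x$ constant and $s=t$ shows that, for $s$ off a thin set,

$$\nabla q(y)\in C\Gamma_0(y)\qquad\text{for }y\in B(x,r(x)),\quad s\le d_M(y)\le2s. \tag{A.3}$$

So, for some $m_3$, every interval $[\beta^{m_3}r',r']$ contains such an $s$.

*Step 3: local corrections.* Put $\lambda=\min(\rho,R)$. Suppose that $|g_0''|\le1$ and $\nabla g_0\in\Gamma^{**}+\mathbb B(\beta^{m'}\lambda)$, where $m'$ is large.

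Take a Whitney cover of $M\setminus T$ by balls $B(x_i,r_i)$, with $x_i\in M\setminus T$ and $r_i=\beta^{m_2}\lambda(x_i)/10$, such that the balls $B(x_i,10r_i)$ have bounded overlap. Take $\chi_i\ge0$ supported in $B(x_i,2r_i)$, with $\sum\chi_i=1$ on $M\setminus T$ and $|\chi_i^{(k)}|\le Cr_i^{-k}$ for $k\le2$. Only the $i$ with $B(x_i,10r_i)\subset U$ are used.

Choose $a_i\in\Lambda(x_i)$ within $\beta^{m'}\lambda(x_i)$ of $\nabla g_0(x_i)$. Choose $s_i\in[\beta^{m_3}r_i,r_i]$ satisfying (A.3) at $x_i$.

Take the numbers $\mu$ given by (ii) for $a_i$ and $s=2^k$, $k\in\mathbb Z$. Average them with a dyadic partition of unity subordinate to the intervals $[2^k,2^{k+2}]$. This gives a function $\mu_i(s)$ with $|\mu_i|\le1$ and $|\mu_i'|\le C/s$. On $B(x_i,4r_i)$ define

$$h_i(y)=g_0(\pi y)+\int_0^{d_M(y)}\mu_i(s)\,s\,ds.$$

Then

$$\nabla h_i=\big[\pi'a_i+\mu_i(d_M)\nabla q\big]+\pi'\big(\nabla g_0(\pi y)-a_i\big)\in C\Gamma_0(y),$$

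by (ii) and (A.2). By (i), $|h_i''|\le C$.

On $M$ we have $h_i=g_0$. There $\nabla g_0-\nabla h_i$ is the normal part of $\nabla g_0$, which has length at most $s_i$ because $\Lambda\subset TM$. Hence

$$|\nabla(h_i-g_0)|\le Cs_i,\qquad|h_i-g_0|\le Cs_i^2\qquad\text{where }d_M\le2s_i. \tag{A.4}$$

*Step 4: gluing.* Let $\omega$ be smooth with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$g_1=g_0+\sum_i\chi_i(\pi y)\,\omega(d_M(y)/s_i)\,(h_i-g_0).$$

The $i$-th term is supported in $B(x_i,4r_i)$. By (A.4) and bounded overlap, $|g_1''|\le C$, $|\nabla g_1-\nabla g_0|\le C\lambda$ and $|g_1-g_0|\le C\lambda^2$.

The gradient $\nabla g_1$ is a convex combination of $\nabla g_0$ and the $\nabla h_i$, plus two kinds of terms. Those from $\chi_i\circ\pi$ are tangential and of size $O(r_i)$, and are covered by (A.2). Those from $\omega$ are bounded multiples of $\nabla q$ in the region (A.3).

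The weight of $\nabla g_0$ is nonzero only if $y\in T$ or $d_M(y)\ge c\beta^{m_2+m_3}\lambda(y)$. At such points $\Gamma^{**}=\Gamma^*$, and $\beta^{m'}\lambda\le\beta^m\min(\rho,d_S)$ if $m'$ is large. On the supports of the added terms, $d_S\le\rho$. Thus $g_1/C$ satisfies the hypothesis of $\mathcal K(S)$. This proves $\mathcal K(T)$, with data $\Gamma^{**},m'$. □

**Lemma A.4.** *Let $P$ be definable and $C^1$.*

*a) There is a definable family of symmetric convex sets $\sigma(x,\ell,r)\subset\mathbb R^n\times\mathbb R$ with two properties. For fixed $r>0$, every definable curve has $(\dot x,\dot\ell)\in C\sigma(x,\ell,r)$ off a set of bounded measure $\int dt/t$. For each $(a,\theta)\in\sigma(x,\ell,r)$ there is a $g$ on $B(x,2r)$ with*

$$|g''|\le C,\qquad|\nabla g-a|\le Cr,\qquad|\nabla g\cdot\nabla P-\theta|\le C|P-\ell|.$$

*b) For all $x,\ell,r$ there are $t\in[cr,r]$ and $g$ on $B(x,4t)$ with*

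$$\big|g-\tfrac12|y-x|^2\big|\le t^2/100,\qquad|\nabla g|\le5t,\qquad|g''|\le C,\qquad|\nabla g\cdot\nabla P|\le C|P-\ell|.$$

*Proof.* Take $\beta=1/2$ and the first field in (A.1). For b), use $F=P-\ell$, and apply Lemma A.2a to $\Gamma^*$ and Lemma A.3 to $g_0=|y-x|^2/2$.

For a), use $F(x,s)=P(x)-s/A$ on $\mathbb R^{n+1}$, with a parameter $A$. Let $\sigma_A$ consist of the $(a,\theta)$ such that $(a,A\theta)\in\Gamma^*(y)+\mathbb B(r)$ for all $y\in B((x,A\ell),3r)$. Selection gives the curve property, uniformly in $A$.

Apply Lemma A.3 to $\beta^m$ times the linear function with gradient $(a,A\theta)$. Divide by $\beta^m$ and restrict to $s=A\ell$. This gives $g$, with an extra error $Cr/A$ in the last inequality.

Let $\sigma$ consist of the pairs that lie in $\sigma_A$ for all large $A$. By definability, a pair is eventually in $\sigma_A$ or eventually outside it, so Fatou's lemma preserves the curve property. The Arzelà–Ascoli theorem removes the extra error. □

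## APPENDIX B – Proof of Lemma 1

We consider index intervals $J=[k,l]$ of duration $|J|=\tau_l-\tau_k\le1/\varepsilon$ that end before time $2\varepsilon^{-2}$. Put

$$Y_J=\sum_{k\le i<l}\gamma_i\nabla P(x_i),\qquad D_J=\max_{i\in J}|x_i-x_k|.$$

Each step of the run has length $O(\sqrt{\varepsilon\gamma_i})=O(\varepsilon)$.

**Step 1: the good event.** Lemma A.4 will be needed only for $x\in B_0$, $\varepsilon^b\le r\le1/\varepsilon$ and $|\ell|,|a|,|\theta|\le1/\varepsilon$. Among the admissible parameter values choose an $\varepsilon^{b+2}$-dense set of size $\varepsilon^{-C}$, and use only the functions $g$ belonging to this set. The resulting changes of domains and errors are negligible below.

Put $\tilde g(y)=g(y)-\nabla g(x_k)\cdot y$. With probability at least $1-\varepsilon^{cH-C}$, for all $J$, and all these $g$ whose domain contains the run during $J$,

$$|x_l-x_k+Y_J|\le\sqrt{\eta_0|J|}, \tag{B.1}$$

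$$\Big|\tilde g(x_l)-\tilde g(x_k)+\sum_{k\le i<l}\gamma_i\nabla\tilde g(x_i)\cdot\nabla P(x_i)\Big|\le C\big(D_J\sqrt{\eta_0|J|}+\eta_0|J|\big). \tag{B.2}$$

Indeed, the Taylor remainders total $O(\varepsilon|J|)$, and the $\zeta$ terms are absorbed because $\varepsilon|J|\le1$. For the martingale terms, stop when $|x_i-x_k|$ exceeds a dyadic number in $[\varepsilon^{b+1},\varepsilon^{-3}]$ and use Azuma's inequality. The union bound has $\varepsilon^{-C}$ terms.

The rest of the proof is deterministic, on this event.

**Step 2: assertion b).** Put $G_0=|\nabla P(x_0)|$. Let $J=[0,l]$ end at the first index with $\tau_l\ge t_1$, where $t_1$ is a small constant. By (B.1), $D_J\le C(t_1G_0+\sqrt{\eta_0})$ and

$$x_l-x_0=-\tau_l\nabla P(x_0)+O(t_1^2G_0+\sqrt{\eta_0}).$$

Taylor's formula gives $P(x_l)\le P(x_0)-t_1G_0^2/2+C\eta_0$.

**Step 3: displacement.** There is a constant $C_0\ge1$ with the following property. If the run is in $B_0$ during $J$, and $P$ varies by at most $4h$ on $J$, where $\eta_0\le h\le C$, then

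$$D_J\le C_0\sqrt{h|J|}. \tag{B.3}$$

Otherwise apply Lemma A.4b at $(x_k,P(x_k))$ with $r=C_0\sqrt{h|J|}$, and stop at the first exit from $B(x_k,t)$. By then $g$ has increased by at least $t^2/3$. By (B.1) and (B.2), the increase is at most $C(h|J|+t\sqrt{h|J|})$. Since $t\ge cr$, this is impossible for large $C_0$.

**Step 4: bands.** Let $(0,\theta)\in\sigma(0,\ell,R_0)$ with $\theta\ge C\eta_0$. The corresponding $g$ has bounded gradient, and $\nabla g\cdot\nabla P\ge\theta/2$ on $B_0\cap\{|P-\ell|\le c\theta\}$. If the run stayed in this band for a time $|J|\ge1/(2\varepsilon)$, then (B.1) and (B.2) would give $\theta|J|/2\le C\eta_0|J|$. So for a suitable $C$ it cannot stay that long.

The curves $(0,\ell\pm t)$ show that

$$(0,ct)\in\sigma(0,\ell\pm t,R_0) \tag{B.4}$$

for $t$ off a set of bounded logarithmic measure. That set is a finite union of intervals and points, so for fixed $\ell$ it misses some $(0,\delta]$. Hence a) implies c).

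Call $J=[k,l]$ a *climb of height $h$* if the run is in $B_0$ during $J$, $P(x_l)\ge P(x_k)+h$, and $|P(x_i)-P(x_k)|\le2h$ on $J$.

Suppose that $P$ rises from $\ell$ to $\ell+h$, with $h\ge C\eta_0$. Choose $t\in[ch,h/2]$ satisfying (B.4) at $\ell+t$. The first complete upward crossing of the middle of that band is a climb of height at least $c'h$ and duration at most $1/\varepsilon$. To prove a), it remains to exclude climbs of height at least $C\eta_0$.

**Step 5: there are no high climbs.** For a climb $J$ of height $h$, put

$$r=C_0\sqrt{h|J|},\qquad\|(a,\theta)\|_J^2=|a|^2/r^2+\theta^2/h^2.$$

A *pair* consists of vectors $(v_i)_{i\in J}$ and a number $\theta$. Its *value* is $(v_k,\theta)$. Its *defect* is the least $\Delta$ such that, for all $i<i'$ in $J$,

$$|v_i-v_{i'}|\le\Delta|x_i-x_{i'}|,\qquad\big|v_i\cdot Y_{[i,i']}-\theta(\tau_{i'}-\tau_i)\big|\le\Delta h(\tau_{i'}-\tau_i). \tag{B.5}$$

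The defect is a seminorm, possibly infinite.

Let $r'\ge r$ and $(a,\theta)\in\sigma(x_k,P(x_k),r')$, and put $v_i=\nabla g(x_i)$. Then (B.2) and (B.3), applied on each $[i,i']$, show that

$$(v,\theta)\text{ has defect at most }C,\qquad|v_k-a|\le Cr'. \tag{B.6}$$

Say that $J$ has *rank $j$ with quality $A$* if there is a $j$-dimensional space $\mathcal V$ of pairs on which the value map is injective and the defect is at most $\|\text{value}\|_J/A$.

*Claim.* For $j=n+2,n+1,\dots,0$ there are constants $A_j,K_j$ such that no climb of height $h\ge K_j\eta_0$ has rank $j$ with quality $A_j$.

The case $j=0$ is what we want, and $j=n+2$ is vacuous. Assume the claim for $j+1$. Let $J$ have rank $j$ with quality $A$, and let $V\subset\mathbb R^{n+1}$ be the space of values. We choose in turn an integer $k_1$, a small $\varrho$, a large multiple $A=A_j$ of $4k_1$, and a large $K_j$. Distances in $\mathbb R^{n+1}$ are measured by $\|\cdot\|_J$.

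Put $r'=2\sqrt{k_1}\,r/A$. Let $\Xi$ be the set of $z=(y,\ell)$ with $|y-x_k|\le r$ and $|\ell-P(x_k)|\le2h$, such that every element of $\sigma(z,r')$ of norm at most 1 lies within $\varrho$ of $V$.

Let $e$ be a unit functional vanishing on $V$. If $e(\Xi)$ contains an interval $(t_0,t_0+t_1)$, choose definably $z(t)\in\Xi$ with $e(z(t))=t_0+t$. For some $t\ge ct_1$ we have $\dot z\in C\sigma(z,r')$ and $\|\dot z\|_J\le C$. Since $e(\dot z)=t$, this gives $t_1\le C\varrho$.

The number of components of $e(\Xi)$ is bounded. Hence we can fix $k_1$, independently of $\varrho$ and $A$, so that *among any $k_1$ points of $\Xi$, two have a difference within $C\varrho$ of $V$.*

Divide the rise into $A$ bands of height $h/A$. The first upward crossings of alternate bands are disjoint climbs. Divide the bands into $k_1$ consecutive groups, and select the shortest of these climbs in the lower half of each group. This gives climbs $J_1,\dots,J_{k_1}$ of height $h/A$ and duration at most $4k_1|J|/A$. Their starting points $z_s=(x_{i_s},P(x_{i_s}))$ occur in time order, at levels increasing by at least $h/(4k_1)$. Their radii are at most $r'$, and

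$$\|\cdot\|_{J_s}\ge\frac{A}{2\sqrt{k_1}}\|\cdot\|_J.$$

Restriction to $J_s$ multiplies defects by at most $A$.

Suppose that some $z_s\notin\Xi$. Then $\sigma(z_s,r')$ has an element of norm at most 1 at distance more than $\varrho$ from $V$. By (B.6) it gives a pair on $J_s$. Add $t$ times this pair to the restriction of a pair in $\mathcal V$ whose value has norm $t'$.

The sum has defect at most $t'+C|t|$ on $J_s$. Its value has $\|\cdot\|_J$-norm at least

$$\big(\varrho/3-C\sqrt{k_1}/A\big)(t'+|t|).$$

For large $A$, the climb $J_s$ therefore has rank $j+1$ with quality $c\varrho A/\sqrt{k_1}\ge A_{j+1}$. This is impossible if $K_j\ge AK_{j+1}$.

Thus all the $z_s$ lie in $\Xi$. For some $s<s'$, the difference $z_{s'}-z_s$ is within $C\varrho$ of the value $(a,\theta)$ of a pair in $\mathcal V$. This pair has defect at most $C/A$, and $\theta\ge h/(8k_1)$ if $\varrho$ is small.

On the whole of $J$, (B.5) gives $a\cdot Y_J\ge h|J|/(16k_1)$, while $|Y_J|\le2r$. Hence

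$$|a|\ge r/(32k_1C_0^2).$$

On $J'=[i_s,i_{s'}]$, (B.5) gives $v_{i_s}\cdot Y_{J'}\ge0$. But

$$v_{i_s}=a+O(r/A),\qquad Y_{J'}=-a+O\big(\varrho r+r/\sqrt{K_j}\big),$$

the latter by (B.1). So the product is negative when $\varrho$ is small and $A,K_j$ are large. This contradiction proves the claim and Lemma 1. □

## APPENDIX C – Proof of Theorem 1

Subtract a constant from $P$ so that the level in the theorem is 0. From now on, $\ell$ denotes a number in $[1/4,1/2]$. Put

$$\eta=K\varepsilon L,\qquad\rho_0=\varepsilon^{3/4},\qquad f=\arctan(P/\eta),\qquad\mathcal E=\{P\le c|\nabla P|^2-\eta\},$$

with $c$ from Lemma 1b. All constants are independent of $K$. We choose $K$ last and then take $\varepsilon$ small. From $\mathcal E$ the run will descend by Lemma 1, and outside $\mathcal E$ we have $P>-\eta$.

If $P(x)\le\eta$ and some point of $x+\mathbb B(\rho_0)$ is outside $\mathcal E$, then

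$$|\nabla P|\le C\sqrt\eta,\qquad|P-P(x)|\le\varepsilon\qquad\text{on }B(x,20\rho_0). \tag{C.1}$$

Write $x\to z$ if every run started in $x+\mathbb B(\rho_0)$ enters $(z+\mathbb B(\rho_0))\cup\mathcal E$ within time $N/\varepsilon$, with probability at least $\varepsilon^{NK}$. Here $N$ is a constant. The relation is transitive, with the constants adding.

A set is *$\ell$-passable* if $x\to z$ whenever $x$ and $z$ are joined by a path in that set on which $P\le\ell\eta$. We shall prove that every ball of fixed radius is $1/4$-passable.

We use the following *covering rule*: a set covered by boundedly many $\ell$-passable open balls is $\ell$-passable. Indeed, each ball meets $\{P\le\ell\eta\}$ in boundedly many components. The ends of a path are therefore linked by a bounded chain of overlapping components.

### Moves

A *move* of scale $s\in[\rho_0,1]$ and tolerance $\beta$ has a target $E$, which is a point or a round sphere of radius $10s$ in an affine subspace. Write $E[a]=\{d_E\le as\}$. The move also has a function $\psi$ on $\{d_E<4s\}$ with

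$$|\psi-\tfrac12d_E^2|\le s^2/100,\quad|\nabla\psi-\nabla\tfrac12d_E^2|\le s/10,\quad|\psi''|\le C,\quad|\nabla\psi\cdot\nabla f|\le C\beta. \tag{C.2}$$

Its *core* is $W=\{\psi\le s^2\}$, so that $E[1]\subset W\subset E[1.5]$. The flow of $-\nabla\psi$, stopped on $W$, retracts $E[3.5]$ onto $W$ in bounded time. It changes $f$ by at most $C\beta$.

**Lemma C.1.** *A run started in $E[2]$ enters $E[1]\cup\mathcal E\cup\{P>\eta\}$ within time $2s^2/\varepsilon$, without previously leaving $E[3]$, with probability at least $\exp(-C(1+\beta\eta/\varepsilon))$.*

*Proof.* Put $\omega=1+\beta\eta/\varepsilon$ and $\lambda=C_2\omega$. Stop on entering the stated set, on leaving $E[3]$, or when $\tau_k\ge s^2/\varepsilon$. Before stopping, $0.9s\le|\nabla\psi|\le3.1s$ and

$$\psi(x_{k+1})-\psi(x_k)=\sqrt{\varepsilon\gamma_k}\,\nabla\psi\cdot\xi_{k+1}+O(\omega\varepsilon\gamma_k).$$

Multiplied by $\lambda/s^2$, this increment is uniformly $o(1)$, since $s\ge\rho_0$. We use $e^x\ge1+x+x^2/4$ for small $x$, and the lower bound on the covariance. The conditional mean of $\exp(-\lambda(\psi(x_{k+1})-\psi(x_k))/s^2)$ is then at least

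$$1+(c\lambda^2-C\lambda\omega)\,\varepsilon\gamma_k/s^2.$$

For large $C_2$, the stopped process $\exp(-\lambda(\psi(x_k)+4\varepsilon\tau_k)/s^2)$ is thus a submartingale. It starts at $e^{-2.01\lambda}$ or above, never exceeds $e^{0.01\lambda}$, and ends at $e^{-3.99\lambda}$ or below on failure. Success has probability at least $e^{-3\lambda}$. □

By (C.1), near a starting point outside $\mathcal E$ the function $\psi=|y-z|^2/2$ gives moves of scales $2\rho_0$ and $\rho_0$ with tolerance $\varepsilon/\eta$. Hence *balls of radius $\rho_0$ are $1/2$-passable*.

A *chain* is a sequence of moves $(E_k,s_k,\beta_k,W_k)$, $1\le k\le k^*$, with $s_k\ge2\rho_0$. Its scales form a geometric progression of ratio $1.05$ or $1/1.05$, and $W_k\subset E_{k+1}[2]$. Thus $k^*\le20L$. A *guide* is a path through points $z_0\in E_1[1.5]$ and $z_k\in W_k$, whose part from $z_{k-1}$ to $z_k$ lies in $E_k[3]$.

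**Lemma C.2.** *For each $\kappa>0$ there is a $\delta_1>0$ such that the following holds for all large $K$. Suppose that a chain has $\sum\beta_k\le\delta_1$, that $P\le(\ell-\kappa)\eta$ on a guide, and that the last core is $\ell$-passable. Then $z_0\to z_{k^*}$.*

*Proof.* Apply Lemma C.1 to the moves in turn. All have the stated outcome, until $\mathcal E\cup\{P>\eta\}$ is reached or the chain is completed, with probability at least $\varepsilon^{C+C\delta_1K}$. This takes time at most $C/\varepsilon$.

By Lemma 1a, the probability of a rise by $\kappa\eta/4$ is at most $\varepsilon^{c\kappa K-C}$. Choose $\delta_1$ small and then $K$ large. By (C.1), with probability at least $\varepsilon^K$ the run either enters $\mathcal E$, or completes the chain with $P\le(\ell-\kappa/2)\eta$ on its polygonal path.

In the second case let $y_k$ be its position after move $k$. We show inductively that $y_k$ is joined to $z_k$ within $W_k$ by a path on which

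$$f\le\arctan(\ell-\kappa/2)+C(\beta_1+\dots+\beta_k).$$

Concatenate the polygon from $y_k$ back to $y_{k-1}$, the previous joining path (a segment if $k=1$), and the guide from $z_{k-1}$ to $z_k$. This path lies in $E_k[3.5]$. Retract it onto $W_k$, which leaves its ends fixed.

For small $\delta_1$, the final path has $P\le\ell\eta$. Passability of the last core gives $y_{k^*}\to z_{k^*}$. □

### Existence of moves

Apply Lemma A.3 to the second field in (A.1), and then Lemma A.2 to $\Gamma^*$ with a sufficiently large exponent. Call $s$ *$\beta$-good at $x$* if Lemma A.2a holds at $t=s$. The other scales form at most $k_0$ intervals or points, of total logarithmic length at most $C\log(1/\beta)$. The number $k_0$ does not depend on $\beta$.

If $s$ is $\beta$-good at $x$, Lemma A.3 with $\rho=s/10$ gives a move with target $\{x\}$ and tolerance $\beta$.

Suppose in addition that $x$ lies on a sheet $M$ of dimension less than $n$, and that

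$$20s\le\beta^{m_1}d_{M'_\beta}(x). \tag{C.3}$$

Let $E$ be the sphere of radius $10s$ about $x$ in the normal space of $M$ at $x$. On $\{d_E<5s\}$, the gradient of $d_E^2/2$ is a bounded linear combination of $y-x$ and its projection on $T_xM$. So Lemmas A.2 and A.3 give a move with this target and tolerance $\beta$ as well.

Consider a progression of scales in which every move is available with a dyadic tolerance $\beta_0$. Suppose that for each dyadic $\beta$ all but $C\log(1/\beta)$ of the moves are available with tolerance $\beta$. Give each move its least available dyadic tolerance in $[\varepsilon,\beta_0]$. Then

$$\sum\beta_k\le C\beta_0\log(1/\beta_0)+40\varepsilon L. \tag{C.4}$$

This summability is what makes the final bound polynomial.

### The induction

Let $\mathcal N(S,\ell)$ state that, for some $c>0$, every ball $B(x,c\min(1,d_S(x)))$ is $\ell$-passable. The statement $\mathcal N(\mathbb R^n,1/2)$ is vacuous.

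Consider a peeling step $S=M\cup T$. Assume $\mathcal N(S,\ell)$, and let $1/4<\ell'<\ell$. We prove $\mathcal N(T,\ell')$ after enlarging $T$.

Put $\kappa=(\ell-\ell')/(2k_0+2)$. Choose $\beta_0$ so that (C.4) is below the $\delta_1$ of Lemma C.2, and so that retractions of this total tolerance raise the bound on $P/\eta$ by less than $\kappa$.

Add $M'_{\beta_0}$ to $T$. Also apply Lemma A.1b to the left endpoints of the intervals of scales that are not $\beta_0$-good at $X(u)$, and add the resulting exceptional sets to $T$.

Fix $x_0\in M\setminus T$ and put $R=\min(1,d_T(x_0))$. There are now at most $k_0$ *windows*, each an interval of bounded ratio, outside which every scale is $\beta_0$-good at every point of $M\cap B(x_0,cR)$. We use only radii below $c'R$, with $c'$ so small that (C.3) holds for $\beta_0$.

Let $\mathcal P(r,\ell_1)$, for $\ell_1\le\ell$, state that balls of radius $r$ centred on $M$ near $x_0$ are $\ell_1$-passable. We know $\mathcal P(\rho_0,\ell)$, and we increase $r$ by boundedly many steps of two kinds. Each step shrinks the allowed set of centres by $O(c'R)$, which is harmless.

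**Crossing a window.** For any constant $A$, $\mathcal P(r,\ell_1)$ implies $\mathcal P(Ar,\ell_1)$. Indeed, a ball of radius $Ar$ is covered by boundedly many balls of radius $r$ centred on $M$, and boundedly many balls of radius $cr$ to which $\mathcal N(S,\ell)$ applies.

**Crossing a gap.** Suppose that $2\rho_0\le r_1\le r_2$, that $[r_1,100r_2]$ meets no window, and that $\mathcal P(100r_1,\ell_1)$ holds. We prove $\mathcal P(r_2,\ell_1-2\kappa)$.

*Case 1.* Let $d_M(z)\le15r_1$. Suppose that $x$ and $z$ are joined, with $P\le(\ell_1-\kappa)\eta$, in a ball of radius $5r_2$ centred on $M$.

Use moves with target $\{\pi z\}$ and scales decreasing from $25r_2$ to a value in $[15r_1,16r_1]$. The given path, followed by the constant path at $z$, is a guide. The last core lies in $B(\pi z,100r_1)$. By (C.4) and Lemma C.2, $x\to z$.

*Case 2.* Let $r'=d_M(z)>15r_1$. Suppose that $x$ and $z$ are joined, with $P\le(\ell_1-2\kappa)\eta$, in a ball of radius $r_2$ centred on $M$.

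We first choose a suitable centre near $\pi z$. A definable set of dimension less than $j$ in a ball of $\mathbb R^j$ of radius $r$ is covered by $C\delta^{1-j}$ balls of radius $\delta r$ (Yomdin and Comte 2004). It therefore misses some sub-ball of radius $cr$. Apply this successively in $O$ to the projections of $M'_{1/2},M'_{1/4},\dots$. The nested balls give $x'\in M$, within $r'/100$ of $\pi z$, such that

$$d_{M'_\beta}(x')\ge\beta^Cr'\qquad\text{for every dyadic }\beta\le1/2.$$

Use the normal spheres about $x'$, with scales increasing from $s_1\in[r_1,1.05r_1]$ to $s_{k^*}=r'/10$. For each $\beta$, (C.3) fails at no more than $C\log(1/\beta)$ of these scales. So (C.4) applies.

These moves form a chain, because consecutive spheres are at distance $s_k/2$. Since $M$ is nearly flat at scale $r'$, we have $z\in E_{k^*}[1]$.

Put $z_{k^*}=z$, and obtain $z_k$ from $z_{k+1}$ by the retraction onto $W_k$. The point $z_{k+1}$ lies in $E_k[2.075]$, so its flow line stays in $E_k[2.1]\subset E_{k+1}[3]$. With $z_0=z_1$, the reversed flow lines form a guide on which $P\le(\ell_1-\kappa)\eta$.

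Now $d_M(z_1)\le15r_1$, and $x$ is joined to $z_1$ as required in Case 1. Thus $x\to z_1$.

The last core has diameter $O(r')$ and is at distance at least $r'/2$ from $S$. It is $\ell$-passable by $\mathcal N(S,\ell)$ and the covering rule. Lemma C.2 gives $z_1\to z$, and so $x\to z$.

There are at most $k_0+1$ gaps, so we reach $\mathcal P(c''R,\ell')$. Together with $\mathcal N(S,\ell)$ for points away from $M$, this proves $\mathcal N(T,\ell')$.

After boundedly many peeling steps we have $\mathcal N(\emptyset,1/4)$. By the covering rule, $B_0$ is $1/4$-passable for every sufficiently large $K$.

### Conclusion

Choose $\delta<\max P$ as in Lemma 1c, and so that $(0,\delta]$ contains no critical value. Let $\Omega\subset B_0$ be the component of $\{P<\delta\}$ containing $Z$, and put $U=\Omega\cap\{P<\delta/2\}$. The gradient flow retracts $\Omega$ onto $\Omega\cap\{P\le\eta/4\}$. The latter set is therefore path connected.

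Fix $H$ so that Lemma 1 holds with probability at least $1/2$, and take $K$ much larger than $H$. There are three stages.

1. By Lemma 1a and $O(L)$ uses of Lemma 1c, a run started in $U$ reaches $\Omega\cap\{P\le\eta/4\}$ within time $CL/\varepsilon$, with probability at least $1/2$.
2. From there it enters $(z+\mathbb B(\rho_0))\cup\mathcal E$ within time $N/\varepsilon$, with probability at least $\varepsilon^{NK}$.
3. From $\mathcal E$, Lemma 1b takes it to $\{P\le-\eta/2\}$, and $O(L)$ uses of Lemma 1c take it to $\{P\le-\delta\}$. This has probability at least $1/2$.

The total time is less than $\varepsilon^{-2}$, and the probability is at least $\varepsilon^{NK}/4$. □

## APPENDIX D – Proof of Theorem 2 and the Corollary

With a semialgebraic $C^2$ cut-off, modify $P$ outside a neighbourhood of $D_1$ so that II.1 holds, with a maximum above the values on $D_1$. This does not affect which subsets of $D_1$ are floors.

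While $2^{-k-1}<\gamma(t)\le2^{-k}$ and the events $G_t$ hold, (2.1) is an $\varepsilon$-run with $\varepsilon=2^{-k(1-2\nu)}$ and a larger, fixed $b$. When these conditions cease to hold, we continue the run with artificial noise.

For the Corollary, let $Z$ be the component of $\{P\le P(x^*)\}$ containing $x^*$. It contains a point $z\neq x^*$. Take a ball about $x^*$ inside $D_1\cap U\cap\{P>P(x^*)-\delta\}$ whose closure misses $z$. By Theorem 1, each block of time $\varepsilon^{-2}$ produces an exit with conditional probability at least $\varepsilon^N$. The Corollary follows.

For Theorem 2 we use the following form of the ODE method (Benaïm 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). Let a bounded sequence satisfy

$$x(t)=x(t-1)+\gamma(t)[-\nabla P(x(t-1))+w(t)],\qquad\gamma(t)\to0,\quad\sum\gamma(t)=\infty.$$

Suppose that the partial sums of $\gamma w$ over windows of bounded ODE time tend uniformly to zero, and that $P$ has finitely many critical values. Then the cluster set is a compact connected set of critical points on which $P$ is constant.

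The condition on $w$ holds almost surely on $G$. Indeed, by Azuma's inequality a window starting at $t$ has a martingale partial sum exceeding a fixed number with probability at most $C\exp(-c\gamma(t)^{2\nu-1})$. This is summable by I.3.

So the cluster set lies in $Z\cap\{P=\ell\}$, for one of finitely many pairs consisting of a critical value $\ell$ and a component $Z$ of $\{P\le\ell\}$. Let $N$ be the largest exponent that Theorem 1 gives for these pairs, and put $p=N+6$.

By (3.1), for infinitely many $k$ at least $2^{k(p-1)}$ consecutive gains lie in $(2^{-k-1},2^{-k}]$. Such a stretch contains at least $\varepsilon^{-N-1}$ blocks of time $\varepsilon^{-2}$.

Fix $z\in Z$ and integers $i,t_0\geq1$. Consider the event that, for all $t\ge t_0$,

$$G_t\text{ holds},\qquad x(t)\in U,\qquad P(x(t))>\ell-\delta,\qquad|x(t)-z|>1/i.$$

By Theorem 1 its probability is at most $(1-\varepsilon^N)^{\lfloor\varepsilon^{-N-1}\rfloor}$ for arbitrarily small $\varepsilon$, and hence is zero.

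Let $z$ range over a countable dense subset of $Z$. Almost surely, a cluster set contained in $Z\cap\{P=\ell\}$ is then all of $Z$. Thus $P\equiv\ell$ on $Z$, and $Z$ is a floor. □

## APPENDIX E – Proof of Theorem 3

Put $V_1=u^4-u^2v^2+v^4$ and $V=V_1^k$, so that $V$ is comparable to $|x|^{4k}$. We have

$$\nabla V_1\cdot\nabla\big(\tfrac12u^2v^2+\tfrac14v^4\big)=2u^4v^2+4v^6\ge v^2|x|^4.$$

The homogeneous polynomial $\frac12(V_{uu}+8kV_{vv})$ is even in $v$ and equals $-2ku^{4k-2}$ at $v=0$. So for $|x|\le1$, the expected increment of $V$ in one step is at most

$$-c\gamma v^2|x|^{4k}+C\gamma|x|^{4k+4}+\gamma^2\big(-2k|x|^{4k-2}+Cv^2|x|^{4k-4}\big)+C\gamma^3(|x|+\gamma)^{4k-3}.$$

For $C'\gamma^{1/4}\le|x|\le\gamma^{1/5}$, with $C'$ large and $\gamma$ small, this is at most $-k\gamma^2|x|^{4k-2}\le-c\gamma^{8/5}V$. For $|x|\le C'\gamma^{1/4}$, the next value of $V$ is $O(\gamma^k)$.

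Put $U_t=V(x(t))\,\gamma(t+1)^{-4k/5}$, and stop when $|x(t)|>\gamma(t+1)^{1/5}$. At that moment $U_t\ge c$. Since $\alpha\le1/2$, we have $\gamma(t)/\gamma(t+1)\le1+C\gamma(t)^2$. Before stopping, therefore,

$$E[U_t\mid\mathcal F_{t-1}]\le U_{t-1}+C\gamma(t)^{k/5}.$$

The probability of ever stopping is at most $C(U_0+\sum_t\gamma(t)^{k/5})$. This tends to zero as $t_0\to\infty$, because $k\alpha>5$. If the process never stops, then $x(t)\to0$. □

## APPENDIX F – Proof of Theorems 4 and 5

**Theorem 4.** Let $v_0,\dots,v_n$ be the measurement errors in one step. The noise in the $i$-th difference quotient is $\pm(v_i-v_0)/a$, and the vector $(v_i-v_0)_{i}$ has covariance at least $I/b$. The bias is $O(a)=O(\gamma^{1-2\nu})$, since $\nu\ge1/3$. So I.2 holds for large $t$, with a larger $b$, and Theorem 2 applies. □

**Theorem 5.** We use the Poisson equation method of Benveniste, Métivier and Priouret (1990). Let $\varphi_k$ be the observations with $x$ frozen and initial value $\varphi$, and put

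$$\Psi(x,\varphi)=\sum_{k\ge1}\big(EQ(x,\varphi_k)+\nabla P(x)\big).$$

Since $\varphi_k-\bar\varphi_k=A(x)^k(\varphi-\bar\varphi_0)$, this series and its first derivatives converge geometrically on compact sets. For an integer $m$, define $\xi$ by

$$m\xi=\sum_{k=1}^m\big(Q(x,\varphi_k)+\nabla P(x)\big)+\Psi(x,\varphi_m)-\Psi(x,\varphi).$$

It has mean zero, and $m\xi$ differs from the stationary sum by a bounded amount. Its covariance is thus $m\Sigma(x)+O(\sqrt m)$, uniformly on $D_1\times D_2$. Fix $m$ so that this is uniformly positive definite.

Put $y_s=x(sm)+\gamma(sm)\Psi(x(sm),\varphi(sm))$. Suppose that $(x(sm),\varphi(sm))\in D_1\times D_2$ and $s$ is large, and write $\gamma=\gamma(sm)$. During the next $m$ steps, the estimates and observations differ from the frozen ones by $O(\gamma)$, and the gains differ from $\gamma$ by $O(\gamma^2)$. Hence

$$y_{s+1}=y_s+m\gamma\big[-\nabla P(y_s)+\xi+O(\gamma)\big].$$

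This is (2.1) with $\nu=0$, on a slightly larger compact set. By monotonicity the new gains satisfy I.3 and (3.1). The sequences $y_s$ and $x(t)$ have the same cluster set, so Theorem 2 completes the proof. □
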